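\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb,enumerate,dsfont}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\BT}{\mathbb{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\blk}[1]{\langle #1\rangle}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}

\title{Optimal Bailouts Synchronize Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator must inject cash into a network of equity cross-holdings before learning the size of a common shock. Should she stagger the points at which firms fail? We show that she should not, if her aim is to maximize the expected fraction of solvent firms at the maximal equilibrium. In a connected block graphon, for any shock distribution and any budget too small to make all firms safe, every optimal bailout sorts its recipients into at most countably many tiers, and the members of a tier fail at exactly the same shock. For continuous shock distributions, almost all of the cash also goes to boundedly many tiers in large sampled networks. We solve the problem in closed form for small budgets in a stable, symmetric, linear version of the model with a uniform shock and interior cutoffs. A Perron eigenvector then takes the place of Katz--Bonacich centrality, and forbidding simultaneous failures can forfeit an arbitrarily large share of the benefit of the bailout.
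\end{abstract}

\section{Introduction}

A regulator who recapitalizes a financial system seldom knows how far asset prices have yet to fall. \citet*{DVV}, henceforth DVV, describe the optimal bailout when she does know. In the cross-holdings model of \citet*{EGJ} with a block structure, their policy lifts an interval of firms in each block exactly to the solvency threshold. A positive mass of firms is thus left with no margin, and the smallest further loss topples them together. One might take this for an artifact of perfect foresight. Would a regulator who faces aggregate risk spread out the points at which firms fail?

She would not. We add a one-dimensional common shock to the block equity graphon of DVV, allow every firm its own exposure to it, and require the cash to be committed in advance. Each firm then has a \emph{default point}, the largest shock that it survives at the maximal equilibrium. A \emph{tier} is a positive mass of firms with the same default point. Theorem~\ref{t:tiers} says that if the blocks are connected and the budget cannot make everyone safe, then under every optimal bailout almost every recipient belongs to a tier. It places no condition on the distribution of the shock, on the shape of the endowments, or on the strength of contagion.

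Ties among similar firms would be no surprise. The content of the theorem is that firms with different exposures and network positions are tied as well. The reason is that a firm which outlives a counterparty must hold capital against the counterparty's failure. If the two fail together, neither has to. The effect can be strong even when spillovers are weak. In one example failures accumulate continuously in the absence of intervention and the spillover coefficient is below $0.03$, yet the unique optimal bailout makes the entire economy fail at once. Variants of the example have any prescribed number of tiers, or infinitely many (Proposition~\ref{p:count}).

The conclusion does not depend on exact optimization or on the continuum. Nearly optimal bailouts give almost all of their cash to boundedly many tiers. When the shock distribution is continuous, and firm characteristics are continuous within blocks, the same is true in large draws from the stochastic block model (SBM), even if the regulator sees every link (Theorem~\ref{t:robust}).

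We then solve the problem for a small budget when endowments are linear, link probabilities are symmetric, exposures are proportional to expected degree, spillovers are stable, the cutoffs are interior at some shock, and the shock is uniform on a wide interval (Theorem~\ref{t:perron}). A policy of the DVV form remains optimal, but the budget is divided among blocks according to a Perron eigenvector instead of Katz--Bonacich centrality. If all blocks have the same expected degree, the optimal bailout prevents
\[
1+(1-c)\,\frac{r}{1-r}
\]
times as many expected failures as the best bailout without tiers. Here $c$ is the share of equity held inside the network and $r<1$ is the spectral radius of the spillover matrix of DVV.

Earlier work on intervention before a shock is mostly computational; see \citet*{LLPP} and \citet{KM}. The closest structural results we know of concern worst-case objectives. \citet{Cal} shows that the buffers which maximize the largest default-free shock bring all recipients up to a common margin. \citet{ZY} show that equal spare capacity maximizes the robustness of a load-sharing system to attack. Our regulator is willing to trade one firm's safety against another's, and in our examples she would create no ties at all without contagion. The gain from being solvent in the same states as one's counterparties appears in \citet*{EGH} and \citet{JP}, where it leads banks to correlate their portfolios more than a planner would wish. Here portfolios are fixed, and it is the planner who synchronizes.

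The argument has three steps.
\begin{enumerate}
\item We let the regulator choose default points instead of cash, and compute what a choice costs.
\item We show that pooling the default points in a short window saves more than it loses. A comparison of this kind drives the finite menus of \citet*{BHM}, who build on \citet{Wil}. The difficulty here is the firms that receive nothing. Their default points are interleaved with those of the recipients and react to any pooling, and their spare capital cannot be taken away. We construct a perturbation that moves them along at negligible cost.
\item We show that a near-tie earns none of the saving of an exact tie. This forces exact ties in nearly optimal policies and in finite networks.
\end{enumerate}

Section~\ref{s:model} sets up the model and carries out the first step. Section~\ref{s:tiers} states the results on tiers. Section~\ref{s:diffuse} gives the closed-form solution. Omitted proofs are in the appendix.

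\section{The Graphon Model with a Common Shock}\label{s:model}

\head{A block equity graphon}
We follow the notation of DVV. Labels in $(0,1]$ are divided into intervals $\BT_1,\dots,\BT_m$, the blocks, of lengths $s_k>0$. Given link probabilities $g_{k\ell}\in[0,1]$ and $c\in(0,1)$, let
\[
\psi_\ell=\sum_k g_{k\ell}s_k,\qquad T_{k\ell}=\frac{c\,g_{k\ell}}{\psi_\ell},\qquad D=\diag(s),\qquad M=(I-TD)^{-1}T.
\]
We will use the identities
\begin{equation}\label{e:M}
s^\top T=c\,\mathbf 1^\top,\qquad M=T+MDT=T+TDM .
\end{equation}
The blocks are assumed \emph{connected}: for all $k,\ell$, some power $g^i$ with $i\ge1$ has a positive $(k,\ell)$ entry. All entries of $M=T+TDT+\cdots$ are then positive.

So that the regulator may treat identical firms differently, a firm is a point $x$ of $X=(0,1]^2$, with Lebesgue measure $\lambda$. The first coordinate is its label and the second is a lottery number that affects nothing in the model. We also write $\BT_k$ for the set of firms with labels in $\BT_k$. When $k$ appears beside $x$, it is the block of $x$. For a function $a$ on $X$, let $\blk a\in\real^m$ be the vector of its integrals over the blocks.

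Firm $x$ has an endowment $e_x$ and an exposure $h_x$ to a shock $Z$. Both are bounded measurable functions of the label, and $\inf h>0$. The case $h=e$ is a proportional fall in asset prices. The shock is any real random variable, and $F(z)=\mathbf P(Z\le z)$. An \emph{infusion} is an integrable function $\iota\ge0$, chosen before $Z$ is realized. Its \emph{recipients} are the firms with $\iota_x>0$. When $Z=z$, equilibrium values solve
\begin{equation}\label{e:eq}
v_x=e_x+\iota_x-zh_x+(T\blk v)_k-\beta\ind{v_x<v^*},
\end{equation}
where $v^*$ is the solvency threshold and $\beta>0$ is the failure cost. As in DVV, the maximal equilibrium prevails.

Let $W(\iota)$ be the expected fraction of solvent firms. Integrating \eqref{e:eq} shows that, for a given outlay and shock, total firm value is an increasing affine function of the solvent fraction. The regulator has a budget $K>0$. Let $W^*$ be the supremum of $W(\iota)$ subject to $\int\iota\le K$, and call an infusion within the budget \emph{optimal} if it attains $W^*$.

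\smallskip\noindent\textsc{Scarcity assumption:} \emph{$W^*<1$.}

\head{Default points}
If the failed firms have block masses $\varphi\in\real^m$, then solving \eqref{e:eq} for $\blk v$ gives
\begin{equation}\label{e:values}
v_x-v^*=u_x-z\rho_x-\beta(M\varphi)_k-\beta\ind{v_x<v^*},
\end{equation}
where
\[
\rho_x=h_x+(M\blk h)_k,\qquad w_x=e_x+(M\blk e)_k-v^*,\qquad u_x=w_x+\iota_x+(M\blk\iota)_k .
\]
We call $u_x$ the firm's \emph{capital}. It includes the firm's stake in the cash given to others.

A \emph{schedule} is a measurable function $\tau\colon X\to\real$, read as a proposal that firm $x$ survive all shocks up to $\tau_x$. Given a schedule, put
\begin{equation}\label{e:need}
\varphi_k(z)=\lambda\{x\in\BT_k:\tau_x<z\},\qquad N_x(z)=z\rho_x+\beta(M\varphi(z))_k,\qquad N_x=N_x(\tau_x).
\end{equation}
We call $N_x$ the firm's \emph{need}. The strict inequality in $\varphi$ matters: the need counts only the failures that the firm outlives. An infusion \emph{secures} $\tau$ if $N_x\le u_x$ for all $x$.

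\begin{lemma}\label{l:points}
For every infusion $\iota$ there is a schedule $\tau^\iota$ such that firm $x$ is solvent at the maximal equilibrium if and only if $z\le\tau^\iota_x$. Moreover:
\begin{enumerate}[(i)]
\item $\tau^\iota_x=t$ if and only if $N_x(t)\le u_x\le N_x(t+)$, where $N$ is computed from $\tau^\iota$. In particular, $\iota$ secures $\tau^\iota$.
\item If $\iota$ secures a schedule $\tau$, then $\tau^\iota\ge\tau$.
\end{enumerate}
\end{lemma}

We call $\tau_x^\iota$ the \emph{default point} of $x$. Thus $W(\iota)=\int F(\tau^\iota)$. Every infusion secures a sufficiently low constant schedule $z_0$, so
\begin{equation}\label{e:tight}
z_0\le\tau_x^\iota\le u_x^+/\inf\rho .
\end{equation}
By \eqref{e:tight} and Markov's inequality, the scarcity assumption holds for every budget if $Z$ is unbounded above.

A \emph{tier} is a set $\{x:\tau^\iota_x=t\}$ of positive measure. There are at most countably many tiers, and they are the jumps of the mass of failed firms as a function of the shock.

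\head{Plans and their cost}
Cash withdrawn from one block lowers the capital of the others. To keep track of this, define a \emph{plan} to be a schedule $\tau$ together with block allowances $\bK\in\real_+^m$ satisfying $\sum_kK_k\le K$. The \emph{bill} of firm $x$ is
\[
b_x=\bigl(N_x-w_x-(M\bK)_k\bigr)^+ .
\]
We consider only plans with integrable bills. The \emph{surplus} of a plan is
\begin{equation}\label{e:surplus}
\sS=\Bigl(K-\sum_kK_k\Bigr)+(1-c)\sum_k\bigl(K_k-\blk b_k\bigr)^+-\sum_k\bigl(\blk b_k-K_k\bigr)^+ .
\end{equation}

\begin{lemma}\label{l:surplus}
\emph{(i)} The infusion $\iota_x=b_x+\bigl(T(\bK-\blk b)^+\bigr)_k$ secures $\tau$ and costs $K-\sS$.
\emph{(ii)} There is a constant $\gamma>0$ such that every plan with $\sS\ge0$ satisfies $\int F(\tau)\le W^*-\gamma\sS$.
\end{lemma}

Call a plan \emph{optimal} if $\blk b\le\bK$ and $\int F(\tau)\ge W^*$. By Lemma~\ref{l:surplus}, such a plan has zero surplus, so
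\begin{equation}\label{e:optplan}
\sum_kK_k=K,\qquad \blk b=\bK,\qquad \int F(\tau)=W^*,
\end{equation}
and $b$ is an optimal infusion. Conversely, if $\iota$ is an optimal infusion, the plan $(\tau^\iota,\blk\iota)$ has $b\le\iota$. It is therefore optimal, and $b=\iota$ almost everywhere.

\section{Tiers}\label{s:tiers}

\head{Optimal infusions}
Our main result describes every solution of the regulator's problem.

\begin{thrm}\label{t:tiers}
Suppose the blocks are connected and $W^*<1$. Then an optimal infusion exists. Under every optimal infusion, almost every recipient belongs to a tier and has capital exactly equal to its need.
\end{thrm}

An optimal bailout can therefore be run as a list of stress scenarios. Each recipient is assigned a scenario $t$ and is given just enough to pass it, namely $t\rho_x-w_x$ plus a constant that depends on $t$ and on its block. If $Z$ is bounded above, one tier may sit at the top of its range and never fail. If $Z$ is unbounded above, every tier fails with positive probability.\footnote{The lottery number is needed in Theorem~\ref{t:tiers} only for existence. The same proof shows that an infusion which is optimal among those that depend on the label alone also places its recipients in tiers.}

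Here is the idea of the proof. Suppose the default points of the recipients have density $p>0$ near $t$, and move all those within $\Delta$ of $t$ to $t$. Half move up and half move down, so the objective changes by only $o(\Delta^2)$. But a mass $2p\Delta$ of firms no longer has to insure against failures inside the window, which saves cash of order $\beta p^2\Delta^2$.

The other firms in the window complicate this calculation. Those just above $t$ now face more failures than before, and compensating them would also cost an amount of order $\Delta^2$, possibly more than the saving. We instead pull each of them toward $t$ by a soft-thresholding rule. The thresholds solve a linear system, chosen so that the needs of these firms rise only negligibly. That system always has a solution in the required range, which is why no stability assumption appears in the theorem.

\head{How many tiers?}
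The next result shows that the word ``countably'' cannot be improved. Take one block, $c=1/2$, $v^*=1$, $K=3/8$, a proportional shock $h=e$, and $F(z)=1-(1-z)^2$ on $[0,1]$. Here we write $x$ for the label.

\begin{prop}\label{p:count}
\emph{(i)} Let $e_x=\frac12+x$ and $\beta=1/(98q-2)$ for an integer $q\ge1$. Without an infusion there are no tiers. The optimal infusion is unique up to null sets, and its tiers are $q$ intervals of labels of length $1/q$.

\emph{(ii)} Let $e_x=\frac12+x^{1/3}$ and $\beta<1/128$. Every optimal infusion has infinitely many tiers.
\end{prop}

With $q=1$ all firms share one default point. Yet without an infusion, the spillover coefficient of DVV at a shock $z$ with an interior cutoff is $\beta/(1-z)\le 5/192$. The proof also shows that with $\beta=0$ the optimal default point would be strictly monotone in the label. The tiers in these examples are due entirely to contagion.

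\head{Connection to the SBM}
Sample a network as DVV do. The firms have labels $i/n$ for $1\le i\le n$, and each has mass $1/n$. The links $A_{ij}$ are independent Bernoulli variables with means $g_{k(i)k(j)}$, and $C_{ij}=cA_{ij}/\sum_{i'}A_{i'j}$, with $0/0=0$. Values solve
\[
V=e+\iota-zh+CV-\beta\ind{V<v^*\mathbf 1}.
\]
The regulator observes $C$ and chooses $\iota\ge0$ with $\frac1n\sum_i\iota_i\le K$. Cash is measured on this per-firm scale. Define $W_n(\iota)$, $W_n^*$ and default points as before. A tier of mass at least $\delta$ is now a set of at least $\delta n$ firms with exactly the same default point.

\begin{thrm}\label{t:robust}
Under the assumptions of Theorem~\ref{t:tiers}, for every $\epsilon>0$ there is a $\delta>0$ with the following properties.
\begin{enumerate}[(i)]
\item In the graphon, every infusion within the budget with $W(\iota)\ge W^*-\delta$ gives at least $K-\epsilon$ to tiers of mass at least $\delta$.
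\item Suppose that $F$ is continuous and that $e$ and $h$ are continuous on each block. Then, almost surely, $W_n^*\to W^*$, and for all large $n$ every infusion within the budget with $W_n(\iota)\ge W_n^*-\delta$ gives at least $K-\epsilon$ to tiers of mass at least $\delta$.
\end{enumerate}
\end{thrm}

There are at most $1/\delta$ such tiers, however large the network. The theorem also implies that the jumps cannot be smoothed away cheaply. A regulator who refuses to let a positive mass of firms share a default point bears a loss that is bounded away from zero. We compute that loss next in a special case.

\section{Cash Infusions under a Diffuse Shock}\label{s:diffuse}

\head{The linear model}
This section makes four further assumptions.
\begin{enumerate}
\item The endowment is linear in the label on each block, with slope $a_k>0$.
\item The matrix $g$ is symmetric and $h=\psi_k$ on $\BT_k$. If all blocks have the same expected degree, every firm thus suffers the same direct loss.
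\item The spillover matrix $B=\beta D_a^{-1}M$ of DVV has spectral radius $r<1$. Here $D_a=\diag(a)$, and likewise $D_\psi=\diag(\psi)$.
\item The shock is uniform, with density $f$, on an interval containing the default points of all firms under all infusions bounded by $\max_k(a_k+K/s_k)$. Such intervals exist by \eqref{e:tight}.
\end{enumerate}
Define
\[
p_k=\frac{1+(Ms)_k}{\psi_k},\qquad H=\diag(p)+D_\psi^{-1}B(I-B)^{-1}.
\]
The matrix $H$ is positive and $H_{kk}>p_k$, so its Perron root $\zeta$ exceeds $\max_kp_k$. Let $y$ be its positive right eigenvector, scaled so that the numbers $K_k=a_ky_k^2/2$ sum to $K$. As in DVV, put
\begin{equation}\label{e:delta}
\delta=(I-B)^{-1}B\,(y+\bK/\beta).
\end{equation}

\begin{thrm}\label{t:perron}
Under assumptions 1--4, the following hold for infusions within the budget.
\begin{enumerate}[(i)]
\item Every infusion satisfies $W(\iota)-W(0)\le(1-c)fK\zeta$.
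\item Suppose that at some shock $t$ the maximal equilibrium without an infusion has interior cutoffs $x_k^*$, and that $K$ is small enough for $(x_k^*-\delta_k-y_k,\,x_k^*]$ to lie in $\BT_k$ for all $k$. Then the bound is attained by raising the endowments on $(x_k^*-\delta_k-y_k,\,x_k^*-\delta_k]$ to $e_{x_k^*-\delta_k}$. This creates a single tier, with block masses $(I-B)^{-1}y$. In each tier of any optimal infusion, the recipients in each block form an interval that is raised to a common endowment, and the vector of interval lengths is a positive multiple of $y$.
\item Among infusions that create no tier, the maximum of $W(\iota)-W(0)$ is $(1-c)fK\max_kp_k$.
\end{enumerate}
If all $\psi_k$ are equal, then $y$ is the Perron vector of $B$ and $\zeta/\max_kp_k=1+(1-c)r/(1-r)$.
\end{thrm}

The proof starts from the fact that, when externalities are symmetric, their total does not depend on how agents are ranked. This is familiar from contracting with externalities \citep{BW}. Only the ties are left to optimize.

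\begin{proof}
Since $T=cgD_\psi^{-1}$ and $g$ is symmetric, each matrix $D_\psi^{-1}(TD)^iT$ is symmetric. Hence so is $\Pi=D_\psi^{-1}M$. Also $TD\psi=c\psi$, so $\rho=\psi_k/(1-c)$ on $\BT_k$. Put $\Omega=D_\psi^{-1}D_a$. Then $\Omega B=\beta\Pi$ is symmetric, and $\Omega(I-B)$ is positive definite because $r<1$.

\emph{An identity.} Fix an infusion with default points $\tau$, and let $J^t$ be the vector of block masses of the tier at $t$. Of two firms that are not tied, exactly one outlives the other. By the symmetry of $\Pi$,
\[
\int\frac{N_x}{\psi_k}=\frac{\int\tau}{1-c}+\frac\beta2\Bigl(s^\top\Pi s-\sum_t(J^t)^\top\Pi J^t\Bigr),
\qquad
\int\frac{u_x}{\psi_k}=\int\frac{w_x}{\psi_k}+p^\top\blk\iota .
\]
By Lemma~\ref{l:points}(i), $u_x=N_x$ outside the tiers. So, for a constant $C_0$ that does not depend on $\iota$,
\begin{equation}\label{e:identity}
\frac{\int\tau}{1-c}=C_0+p^\top\blk\iota+\sum_t\Bigl[\tfrac12(J^t)^\top\Omega BJ^t-\int_{\{\tau=t\}}\frac{u_x-N_x}{\psi_k}\Bigr].
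\end{equation}

\emph{Part (iii).} The block $k$ members of a tier have capital in an interval of length $\beta(MJ^t)_k$. If the infusion is constant on blocks, this gives $J^t\le BJ^t$, and so $J^t=0$. Such infusions, including $\iota=0$, create no tier. By assumption 4,
\begin{equation}\label{e:gain}
W(\iota)-W(0)\le f\Bigl(\int\tau-(1-c)C_0\Bigr),
\end{equation}
with equality if $\iota$ obeys the bound in that assumption. Without tiers, the right-hand side is $(1-c)f\,p^\top\blk\iota$. Spreading $K$ evenly over a block with the largest $p_k$ proves (iii).

\emph{Part (i).} Consider the tier at $t$. Its members in block $k$ have a common need, so $u_x-N_x=e_x+\iota_x-L_k\ge0$ for a constant $L_k$. Let $y_k^t$ be the mass of those members with $e_x<L_k$. Endowments have slope $a_k$, so these firms receive at least $a_k(y_k^t)^2/2$ in total. For the same reason, the integral of $u_x-N_x$ over the other members in block $k$ is at least $a_k(J^t_k-y^t_k)^2/2$. The bracket in \eqref{e:identity} is therefore at most
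\[
\max_{J\in\real^m}\ \tfrac12\bigl[J^\top\Omega BJ-(J-y^t)^\top\Omega(J-y^t)\bigr]=\tfrac12(y^t)^\top\Omega B(I-B)^{-1}y^t .
\]
The maximand is strictly concave, and its maximizer is $J=(I-B)^{-1}y^t$. It follows that
\begin{equation}\label{e:rayleigh}
\frac{\int\tau}{1-c}-C_0\le\sum_t\tfrac12(y^t)^\top D_aHy^t+\sum_kp_k\Bigl(\blk\iota_k-\sum_t\tfrac12a_k(y_k^t)^2\Bigr).
\end{equation}
The matrix $D_aH$ is symmetric. Hence $(y^t)^\top D_aHy^t\le\zeta\,(y^t)^\top D_ay^t$, with equality only for multiples of $y$. The terms in parentheses are nonnegative and $p_k<\zeta$. So \eqref{e:rayleigh} is at most $\zeta K$, and \eqref{e:gain} gives (i).

Equality requires the terms in parentheses to vanish. All cash then goes to intervals of lengths $y_k^t$ whose endowments lie just below $L_k$, and these are raised exactly to $L_k$. Equality also requires each $y^t$ to be a multiple of $y$, and the multiple is positive because $J^t=(I-B)^{-1}y^t\ne0$.

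\emph{Part (ii).} It remains to show that the stated infusion attains the bound. Let $\varphi^*$ be the failed masses at $t$ without an infusion, and let $\varphi^1=\varphi^*-\delta-y$ be the masses of firms below the recipients. We have $w_{x_k^*}=t\rho_x+\beta(M\varphi^*)_k$. By \eqref{e:delta}, the recipients have capital exactly $t\rho_x+\beta(M\varphi^1)_k$. There is thus an equilibrium at $t$ in which exactly the firms below the recipients fail, so $d=\varphi^1-\varphi(t)\ge0$. The firms counted by $d_k$ are non-recipients with capital in an interval of length $\beta(Md)_k$. Hence $d\le Bd$ and $d=0$. By Lemma~\ref{l:points}(i), every recipient has default point $t$.

The tier at $t$ consists of the recipients and the firms whose capital exceeds theirs by at most $\beta(MJ^t)_k$. So $J^t\le y+BJ^t$, which implies $J^t\le(I-B)^{-1}y$ and $BJ^t\le\delta$. The tier therefore stops short of the top of each block, and $J^t=y+BJ^t$. Any other tier would consist of non-recipients and satisfy $J\le BJ$, which is impossible. Every inequality in the proof of (i) is then an equality.

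Finally, if $\psi_k\equiv\psi$, then $M$ is symmetric and $Ms=\frac c{1-c}\mathbf 1$ by \eqref{e:M}. So $\psi H=\frac1{1-c}I+B(I-B)^{-1}$, which gives the last claim.
\end{proof}

\head{Which centrality?}
The largest grant in block $k$ is $a_ky_k$. When the shock is known and the budget is small, Theorem~4 of DVV makes this grant approximately proportional to the Katz--Bonacich centrality $[\mathbf 1^\top(I-B)^{-1}]_k$. Under a diffuse shock with equal expected degrees, it is exactly proportional to the left Perron vector of $B$, because $D_aB$ is symmetric.

The reason for the change is that a rescue now has two dimensions: the number of firms saved and the range of shocks over which they are saved. Its benefit is then quadratic, like its cost. Principal eigenvectors arise from a ratio of quadratic forms in \citet*{GGG} as well, though there they describe large budgets.

\section{Conclusion}

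Aggregate risk does not remove the cliff that an optimal bailout creates. A regulator who minimizes expected failures ties her recipients together, because a firm that fails with its counterparties needs no capital against them. In the symmetric linear model with equal degrees, almost all of the benefit of a small bailout comes from these ties as the spectral radius of the spillover matrix approaches one.

Our results concern a one-dimensional shock, the maximal equilibrium, and a social cost that is linear in the number of failures. We make no claim about the minimal equilibrium or about shocks with several factors. A regulator who attaches an extra cost to simultaneous failures can read Theorems~\ref{t:robust} and~\ref{t:perron} as giving the price of avoiding them.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{l:points}]
On the box $\prod_k[0,s_k]$, define the monotone map
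\[
\Gamma_z(\varphi)_k=\lambda\{x\in\BT_k: u_x<z\rho_x+\beta(M\varphi)_k\}.
\]
By the Knaster--Tarski theorem it has a least fixed point $\hat\varphi(z)$, which lies below every $\varphi$ with $\Gamma_z(\varphi)\le\varphi$. In particular, $\hat\varphi$ is nondecreasing in $z$. Put $\hat N_x(z)=z\rho_x+\beta(M\hat\varphi(z))_k$.

By \eqref{e:values}, there is an equilibrium whose failure set is $\{x:u_x<\hat N_x(z)\}$. Also by \eqref{e:values}, the failed masses $\varphi$ of any equilibrium satisfy $\Gamma_z(\varphi)\le\varphi$. So $\varphi\ge\hat\varphi(z)$, and that equilibrium has a weakly larger failure set and weakly lower values. The first equilibrium is therefore maximal.

As $z'\uparrow z$, the failure sets increase to $\{x:u_x<z\rho_x+\beta(M\hat\varphi(z-))_k\}$. So $\hat\varphi(z-)$ is a fixed point of $\Gamma_z$, and it equals $\hat\varphi(z)$. Thus $\hat N_x$ is left-continuous, strictly increasing, and unbounded in both directions. Hence $\{z:\hat N_x(z)\le u_x\}=(-\infty,\tau^\iota_x]$ for a finite $\tau_x^\iota$. The functions \eqref{e:need} for this schedule are $\hat\varphi$ and $\hat N$, and (i) follows.

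For (ii), let $\varphi$ and $N$ be computed from $\tau$. If $\tau_x\ge z$, then $u_x\ge N_x(z)$. Hence $\Gamma_z(\varphi(z))\le\varphi(z)$, so $\hat\varphi(z)\le\varphi(z)$. All firms with $\tau_x\ge z$ are then solvent at $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:surplus}]
(i) Let $d=(\bK-\blk b)^+$. Then $\blk\iota=\blk b+DTd$. By \eqref{e:M}, the cost is $\sum_k\blk b_k+c\sum_kd_k=K-\sS$, and
\[
u_x=w_x+b_x+\bigl(M(\blk b+d)\bigr)_k\ge w_x+b_x+(M\bK)_k\ge N_x .
\]

(ii) By (i) and Lemma~\ref{l:points}, $\int F(\tau)\le W^*$. Let $\theta=(1-W^*)/2$, and choose $\bar z$ with $F(\bar z)\ge1-\theta$. Choose $L\ge K$ such that $L\ge\bar z\rho_x+\beta(Ms)_k-w_x$ for all $x$. A firm that receives $L$ is solvent at $\bar z$, whoever else fails.

Suppose $\sS>0$. Since $\sS\le K\le L$, there is a set of measure $\sS/L$ on which the average of $F(\tau)$ is at most $W^*$. Add $L$ to the infusion in (i) on this set. The result costs $K$. Its default points are at least $\tau$ everywhere and at least $\bar z$ on the set. Hence $W^*\ge\int F(\tau)+\theta\sS/L$, and we take $\gamma=\theta/L$.
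\end{proof}

Theorems~\ref{t:tiers} and~\ref{t:robust} rest on the next two lemmas.

\begin{lemma}\label{l:atomic}
For an optimal plan, the distribution of $\tau$ on $\{b>0\}$ is purely atomic.
\end{lemma}

\begin{proof}
Suppose not. Then for some block $k$ and some $\epsilon>0$, the set $E=\{x\in\BT_k:b_x\ge\epsilon\}$ is such that the measure $\nu=\lambda(E\cap\{\tau\in\cdot\})$ is not purely atomic. Let $\mu=\lambda\{\tau\in\cdot\}$.

We will keep $\bK$ and replace $\tau$ by a schedule $\tilde\tau$. Only firms whose $\tau_x$ lies in a window with endpoints $t\pm\Delta$ are moved, and they stay in the window. The needs of all other firms are unchanged. The point $t$ will not be an atom of $\mu$, so $|\tilde N-N|\le\epsilon$ everywhere once $\Delta$ is small. Then $\tilde b=b+\tilde N-N$ on $E$, while $\tilde b\le b+(\tilde N-N)^+$ everywhere. Put
\[
G_1=\int_E(N-\tilde N),\qquad G_2=\int_{X\setminus E}(\tilde N-N)^+ .
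\]
The function $a\mapsto(1-c)a^+-(-a)^+$ is increasing and $1$-Lipschitz. So if $G_1\ge0$, then \eqref{e:surplus} and \eqref{e:optplan} show that the new plan has surplus
\begin{equation}\label{e:newsurplus}
\tilde\sS\ge(1-c)G_1-G_2 .
\end{equation}
All asymptotic notation below refers to $\Delta\downarrow0$.

\medskip
\textbf{Case 1}: $\nu$ has a singular continuous part $\nu_s\ne0$.

We use the differentiation theorem for Radon measures \citep[Theorem~2.12]{Mat}. For any Radon measure $\alpha$ on $\real$, the ratio $\alpha[t-\Delta,t+\Delta]/\nu_s[t-\Delta,t+\Delta]$ has a finite limit for $\nu_s$-almost every $t$. The limit is zero $\nu_s$-almost everywhere if $\alpha$ and $\nu_s$ are mutually singular. Applying this to $\mu$ and to Lebesgue measure, we find a point $t$ at which $m_\Delta=\nu_s[t-\Delta,t+\Delta]$ satisfies
\[
m_\Delta\to0,\qquad\Delta=o(m_\Delta),\qquad\mu[t-\Delta,t+\Delta]=O(m_\Delta).
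\]
Move every firm in the closed window to $t+\Delta$. Each such firm has $\tilde N_x-N_x\le2\Delta\sup\rho$, so $G_2=o(m_\Delta^2)$. Those in $E$ have
\[
N_x-\tilde N_x\ge\beta M_{kk}\,\nu_s[t-\Delta,\tau_x)-2\Delta\sup\rho .
\]
Since $\nu\ge\nu_s$ and $\nu_s$ has no atoms, integration gives $G_1\ge\beta M_{kk}m_\Delta^2/2-o(m_\Delta^2)$. So $\tilde\sS>0$ for small $\Delta$, while $\int F(\tilde\tau)\ge\int F(\tau)=W^*$. This contradicts Lemma~\ref{l:surplus}(ii).

\medskip
\textbf{Case 2}: $\nu$ has a nonzero absolutely continuous part.

\emph{Choice of the point.} Countably many monotone functions are simultaneously differentiable almost everywhere. So we can choose $t$ at which $z\mapsto\nu(-\infty,z)$ has a derivative $p>0$ and the following functions are all differentiable:
\begin{itemize}
\item $F$ and $z\mapsto\int_{E\cap\{\tau<z\}}\rho$;
\item $z\mapsto\lambda\{x\in\BT_\ell\setminus E:\rho_x\in U,\ \tau_x<z\}$, for each block $\ell$ and half-open dyadic interval $U$.
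\end{itemize}
Then $\varphi$ is differentiable at $t$. Call its derivative $\dot\varphi$, and let $|\dot\varphi|$ be the sum of its entries. Fix $\eta$, a power of two, such that
\begin{equation}\label{e:eta}
\eta|\dot\varphi|<(1-c)\beta M_{kk}p^2 .
\end{equation}
Partition $X\setminus E$ into finitely many classes $\alpha$, according to the block and to the dyadic interval of length $\eta$ that contains $\rho_x$. For a class $\alpha$, let $\ell(\alpha)$ be its block, let $\rho_\alpha>0$ be a value that $\rho$ takes on it, and let $\pi_\alpha$ be the derivative of $\lambda(\alpha\cap\{\tau<z\})$ at $z=t$.

\emph{Choice of the thresholds.} Put $\sigma_\alpha=\rho_\alpha+\beta(M\dot\varphi)_{\ell(\alpha)}$. We claim that there are numbers $\theta_\alpha\in[0,1)$ with
\begin{equation}\label{e:theta}
\sigma_\alpha\theta_\alpha=\beta(Mq)_{\ell(\alpha)},\qquad\text{where}\quad q_\ell=p\,\ind{\ell=k}+\sum_{\alpha:\,\ell(\alpha)=\ell}\theta_\alpha\pi_\alpha .
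\end{equation}
Indeed, if all $\theta_\alpha$ lie in $[0,1]$, then $0\le q\le\dot\varphi$, so $\beta(Mq)_{\ell(\alpha)}/\sigma_\alpha\in[0,1)$. Brouwer's theorem gives a solution. We treat $E$ as one more class, with $\theta_E=1$.

\emph{The perturbation.} Write $\tau=t+\Delta\xi$ and $\tilde\tau=t+\Delta\tilde\xi$. The window is $-1\le\xi<1$. Inside it, set
\[
\tilde\xi=0\ \text{ on }E,\qquad
\tilde\xi=\operatorname{sign}(\xi)\,\frac{(|\xi|-\theta_\alpha)^+}{1-\theta_\alpha}\ \text{ on }\alpha\ne E .
\]
Note that $|\tilde\xi-\xi|\le1$. Define $\chi(a)=-1-a$ for $-1\le a\le0$, and $\chi(a)=1-a$ for $0<a<1$. For every firm in every class $\alpha$, including $E$, and for every $a\in[-1,1)$,
\begin{equation}\label{e:equiv}
\tilde\xi<a\iff\xi<a+\theta_\alpha\chi(a).
\end{equation}
Summing over classes, we obtain, uniformly in $a\in[-1,1)$,
\[
\varphi(t+\Delta a)=\varphi(t)+\Delta a\dot\varphi+o(\Delta),\qquad
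\tilde\varphi(t+\Delta a)=\varphi(t)+\Delta\bigl(a\dot\varphi+\chi(a)q\bigr)+o(\Delta).
\]
So, uniformly over the firms of block $\ell$ in the window,
\begin{equation}\label{e:change}
\tilde N_x-N_x=\Delta\Bigl[\bigl(\rho_x+\beta(M\dot\varphi)_\ell\bigr)(\tilde\xi-\xi)+\beta(Mq)_\ell\,\chi(\tilde\xi)\Bigr]+o(\Delta).
\end{equation}

\emph{Firms outside $E$.} For a firm in class $\alpha\ne E$, equations \eqref{e:theta} and \eqref{e:change} give
\[
\tilde N_x-N_x\le\Delta\sigma_\alpha\bigl[\tilde\xi+\theta_\alpha\chi(\tilde\xi)-\xi\bigr]+\eta\Delta+o(\Delta).
\]
The bracket is nonpositive, by \eqref{e:equiv} with $a=\tilde\xi$. The window holds a mass $2|\dot\varphi|\Delta+o(\Delta)$ of firms. Hence $G_2\le2\eta|\dot\varphi|\Delta^2+o(\Delta^2)$.

\emph{Firms in $E$.} By the choice of $t$, the distribution of $\xi$ in the window under $\Delta^{-1}\lambda$, restricted to any class, converges weakly to a multiple of Lebesgue measure on $[-1,1]$. The same holds on $E$ with the weight $\rho$. A continuous odd function of $\xi$ therefore has integral $o(\Delta)$ over the window in each of these cases. On $E$ we have $\tilde\xi=0$ and $\chi(0)=-1$, so \eqref{e:change} gives
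\[
G_1=2p\beta(Mq)_k\Delta^2+o(\Delta^2)\ge2\beta M_{kk}p^2\Delta^2+o(\Delta^2).
\]
By \eqref{e:newsurplus} and \eqref{e:eta}, $\liminf\tilde\sS/\Delta^2>0$.

\emph{The objective.} On each class, $\tilde\xi-\xi$ is a continuous odd function of $\xi$ in the window. Hence
\[
\int F(\tilde\tau)-W^*=F'(t)\,\Delta\int(\tilde\xi-\xi)+o(\Delta^2)=o(\Delta^2).
\]
For small $\Delta$ this contradicts Lemma~\ref{l:surplus}(ii).
\end{proof}

The second lemma concerns a sequence of populations, each a probability space of firms. A firm in the $n$th population has a block $k_n$, characteristics $(w_n,\rho_n)$, a scheduled default point $\tau_n$ and cash $\iota_n\ge0$, where $\int\iota_n\le K$. Define $\varphi_n$ and $N_n$ by \eqref{e:need} within that population, with the fixed matrix $M$. Let $\size_n$ be the mass of firms that share a given firm's value of $\tau_n$.

\begin{lemma}\label{l:compact}
Suppose that
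\begin{enumerate}[(a)]
\item the law of $(k_n,w_n,\rho_n)$ converges weakly to that of $(k,w,\rho)$, and the laws of $\tau_n$ are tight;
\item $\bigl(N_n-w_n-\iota_n-(M\blk{\iota_n})_{k_n}\bigr)^+\to0$ in probability;
\item $\liminf\int F(\tau_n)\ge W^*$.
\end{enumerate}
Then an optimal plan exists, $\int F(\tau_n)\to W^*$, and $\int_{\{\size_n\ge\delta_n\}}\iota_n\to K$ for every sequence $\delta_n\to0$.
\end{lemma}

\begin{proof}
It suffices to establish the limits along a further subsequence of any subsequence. By tightness and Skorokhod's representation theorem, we may assume that
\[
(k_n,w_n,\rho_n,\tau_n,\iota_n)\to(k,w,\rho,\tau,\iota_\infty)
\]
almost surely on a common probability space. We may also assume that $\blk{\iota_n}\to\bK$ and that (b) holds almost surely. Using the lottery number, the law of $(k,w,\rho,\tau)$ can be realized on $X$. So $(\tau,\bK)$ defines a plan, with needs $N$ and bills $b$.

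A strict inequality between two limiting default points holds for all large $n$. By Fatou's lemma,
\begin{equation}\label{e:lsc}
\liminf\varphi_{n,\ell}(\tau_n)\ge\varphi_\ell(\tau)\qquad\text{for every }\ell .
\end{equation}
Together with (b), this gives
\begin{equation}\label{e:sandwich}
N\le\liminf N_n\le\limsup N_n\le w+\iota_\infty+(M\bK)_k .
\end{equation}
Hence $b\le\iota_\infty$, and Fatou's lemma gives $\blk b\le\blk{\iota_\infty}\le\bK$. Since $F$ is bounded and upper semicontinuous, $\int F(\tau)\ge\limsup\int F(\tau_n)\ge W^*$. The plan is therefore optimal. By \eqref{e:optplan}, $\int F(\tau_n)\to W^*$, $\iota_\infty=b$ almost surely, and $\int\iota_n\to\int b=K$. By Scheff\'e's lemma, $\iota_n\to b$ in $L^1$.

On $\{b>0\}$ the two ends of \eqref{e:sandwich} agree, so $N_n\to N$. In view of \eqref{e:lsc} and $M_{kk}>0$,
\begin{equation}\label{e:exact}
\varphi_{n,k}(\tau_n)\to\varphi_k(\tau)\qquad\text{on }\{b>0\}.
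\end{equation}
By Lemma~\ref{l:atomic}, $\{b>0\}$ is, up to a null set, a countable union of sets $E=\{b>0,\ k=\ell,\ \tau=t\}$ of positive probability. Fix such a set and a firm in it. The firms with $\tau<t$ already contribute $\varphi_\ell(t)+o(1)$ to the left side of \eqref{e:exact}. So the mass of firms in $E$ whose $\tau_n$ is strictly below that of the given firm tends to zero.

By symmetry, two independent draws from $E$ have the same $\tau_n$ with probability tending to one. Hence $\mathbf P(E\cap\{\size_n<\delta_n\})\to0$. Summing over the sets $E$ by dominated convergence gives $\int_{\{\size_n<\delta_n\}}b\to0$. The $L^1$ convergence of $\iota_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tiers}]
Take infusions within the budget with $W(\iota_n)\to W^*$, together with their default points. By \eqref{e:tight} and Lemma~\ref{l:points}(i), the hypotheses of Lemma~\ref{l:compact} hold. So an optimal plan exists, and its bill is an optimal infusion.

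If $\iota$ is any optimal infusion, then $(\tau^\iota,\blk\iota)$ is an optimal plan with $b=\iota$ almost everywhere. Hence $u_x=N_x$ for almost every recipient, and Lemma~\ref{l:atomic} places almost every recipient in a tier.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Here $M=1$, $\rho=e+\int e$ and $w=\rho-1>0$. Default points are therefore nonnegative. In both parts $\beta\le1/96$, $1<\rho<3$ and $\sup\rho\le\frac54\int\rho$.

\emph{Reduction to a partition problem.} Consider a countable family of disjoint sets of firms with masses $m_j>0$. Let $\bar\rho$ equal the average of $\rho$ on each set of the family, and $\rho$ elsewhere. Put
\[
Q=\sum_jm_j^2,\qquad\Theta=\frac14+\frac\beta2(1-Q),\qquad\mathcal L=\frac{\Theta^2}{\int\bar\rho^2}.
\]
Given an infusion within the budget, let $a=1-\min(\tau^\iota,1)$, so that $1-W(\iota)=\int a^2$. The infusion secures the schedule $1-a$. Take as the family the level sets of $a$ of positive measure. Two independent firms are strictly ordered in a given direction with probability $(1-Q)/2$. Integrating $N\le u$ thus gives $\int\rho a\ge\Theta$. Since $\int\rho a=\int\bar\rho a$, the Cauchy--Schwarz inequality yields $1-W(\iota)\ge\mathcal L$, with equality only if
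\begin{equation}\label{e:a}
a=\Theta\bar\rho\Big/\int\bar\rho^2 .
\end{equation}
In particular $W^*<1$.

Conversely, take any family and define $a$ by \eqref{e:a}. Then $0<\rho a\le\frac{25}{16}\Theta<\frac58$. The plan $(1-a,K)$ has bills
\[
b_x=\tfrac58-\rho_xa_x+\beta\varphi(1-a_x)>0,
\]
and $\int b\le\frac58-\Theta+\frac\beta2(1-Q)=K$. By Lemma~\ref{l:surplus}(i), the expected failure rate $\int a^2=\mathcal L$ is affordable.

It follows that the tiers of an optimal infusion minimize $\mathcal L$, that they determine the infusion through \eqref{e:a}, and that almost every firm is a recipient.

(i) Now $\rho=\frac32+x$ and $\int\rho^2=49/12$. On a set of mass $m_j$, the integral of $(\rho-\bar\rho)^2$ is at least $m_j^3/12$, with equality only for an interval of labels. By Cauchy--Schwarz, $\sum_jm_j^3\ge Q^2$. When $Q>0$, equality requires the $m_j$ to be equal and to sum to one. Therefore
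\[
\mathcal L\ge\frac{3\,(\frac12+\beta-\beta Q)^2}{49-Q^2}.
\]
On $[0,1]$, the derivative of the right side has the sign of $(\frac12+\beta)Q-49\beta$. Its unique minimizer is $Q=98\beta/(1+2\beta)=1/q$. The resulting bound is attained by $q$ equal intervals and by no other family.

Without an infusion, a tier of mass $J$ at $t$ consists of the firms for which $(1-t)\rho_x-1$ lies in $[\beta\varphi(t),\beta\varphi(t)+\beta J]$. This forces $1-t\ge2/5$ and $J\le\beta J/(1-t)\le5\beta J/2$. So $J=0$.

(ii) By Theorem~\ref{t:tiers}, the tiers cover almost all firms. If there are finitely many, then one of them contains positive masses of firms with labels arbitrarily close to zero. Let $m_0$ be its mass. The average of $\rho$ on it exceeds $\inf\rho$ by some $\Delta\ge\frac34m_0^{1/3}$, so $\Delta^2\ge9m_0/16$.

Split off the mass $\eta$ of its firms with the lowest labels. As $\eta\to0$, this raises $\int\bar\rho^2$ by $\eta\Delta^2+o(\eta)$ and raises $\Theta$ by $\beta\eta m_0+o(\eta)$. Since $\Theta\ge1/4$ and $\int\bar\rho^2\le9$, the change in $\log\mathcal L$ is at most $\eta m_0(8\beta-\frac1{16})+o(\eta)$. This is negative for small $\eta$, contradicting optimality.
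\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:robust}]
If (i) failed, there would be a counterexample for each $\delta=1/n$. This sequence would contradict Lemma~\ref{l:compact}. We prove (ii) in three steps. Integrals and probabilities over a finite network refer to a uniformly chosen firm.

\medskip
\textbf{Step 1}: approximation of the network.

Let $\overline C_{ij}=T_{k(i)k(j)}/n$ and $\Lambda=2c/\min_\ell\psi_\ell$. Call a sequence of networks whose sizes tend to infinity \emph{regular} if $\|C-\overline C\|_2\to0$ and, eventually, the columns of $C$ sum to $c$ and all $C_{ij}\le\Lambda/n$.

The sampled sequence is almost surely regular. Indeed, Hoeffding's inequality and the Borel--Cantelli lemma give $\max_j|\frac1n\sum_iA_{ij}-\psi_{k(j)}|\to0$. Also, an $n\times n$ matrix with independent, centered entries in $[-1,1]$ has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ \citep[Theorem~4.4.5]{Ver}. We apply this to $A-\mathbf EA$.

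Fix a regular sequence. Let $R=(I-C)^{-1}C$ and $\overline R_{ij}=M_{k(i)k(j)}/n$. The entries of $C^a$ are at most $\Lambda c^{a-1}/n$. So $R$ has entries $O(1/n)$, and $(I-C)^{-1}=I+R$ has bounded norm. By \eqref{e:M}, the entries of $\overline C+\overline C\,\overline R-\overline R$ are uniformly $o(1/n)$. The identity
\[
(I-C)(R-\overline R)=(C-\overline C)(I+\overline R)+(\overline C+\overline C\,\overline R-\overline R)
\]
then shows that $\eta_n=\|R-\overline R\|_2\to0$.

The proof of Lemma~\ref{l:points} applies to the finite network, with failure sets in place of failed masses. So does \eqref{e:tight}. The need and capital of firm $i$ become
\[
\mathcal N_i=\tau_i\bigl((I+R)h\bigr)_i+\beta\sum_jR_{ij}\ind{\tau_j<\tau_i},\qquad
U_i(\iota)=\bigl((I+R)(e+\iota)\bigr)_i-v^* .
\]
Uniformly over $\tau\in\real^n$,
\[
\frac1n\sum_i\Bigl|\sum_j(R-\overline R)_{ij}\ind{\tau_j<\tau_i}\Bigr|\to0 .
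\]
To see this, sort the firms by $\tau$, so that each set $\{j:\tau_j<\tau_i\}$ is an initial segment. Replace it by the nearest of $P$ evenly spaced initial segments, at an error of $O(1/P)$. Each of these $P$ segments contributes at most $\eta_n$ to the average. Let $n\to\infty$ and then $P\to\infty$.

Give firm $i$ the graphon characteristics $w_{i/n}$ and $\rho_{i/n}$. Their empirical law, jointly with the block, converges to the graphon law. The block averages of $e$ and $h$ converge as well. Consequently, if the $\tau_n$ are tight and $\eta_n\max_i\iota_{n,i}\to0$, then
\begin{equation}\label{e:approx}
\bigl[\mathcal N-U(\iota_n)\bigr]-\bigl[N_n-w-\iota_n-(M\blk{\iota_n})_k\bigr]\to0
\end{equation}
in probability. If the $\tau_n$ are uniformly bounded, the convergence also holds in $L^1$.

\medskip
\textbf{Step 2}: $\liminf W_n^*\ge W^*$.

Let $(\tau,\bK)$ be the plan of an optimal graphon infusion. For an integer $L\ge1$, put
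\[
\tau^L=\frac{\lfloor L\min(\tau,L)\rfloor-1}{L}.
\]
This schedule takes finitely many values, is a nondecreasing function of $\tau$, and is strictly below $\tau$. So every need falls strictly. As $K>0$, the plan $(\tau^L,\bK)$ has positive surplus. Lemma~\ref{l:surplus}(i) provides a bounded infusion that secures $\tau^L$ and costs less than $K$. For each block and each value of $\tau^L$, it is a continuous function of $(w,\rho)$.

Divide each block into $\lfloor\sqrt n\rfloor$ equal intervals. In each interval, assign the values of $\tau^L$ to the firms of the finite network in the same proportions as in the graphon, up to rounding. Give each firm cash according to the same function of its block, characteristics and assigned value. The empirical law of $(k,w,\rho,\tau^L)$ converges to the graphon law, and $\tau^L$ takes finitely many values. So the second bracket in \eqref{e:approx} is at most $o(1)$, uniformly over firms.

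By \eqref{e:approx}, the deficits $(\mathcal N_i-U_i)^+$ have average tending to zero. Paying them in cash secures the schedule and, for large $n$, respects the budget. Thus $\liminf W_n^*\ge\int F(\tau^L)$. Since $F$ is continuous, the right side tends to $W^*$ as $L\to\infty$.

\medskip
\textbf{Step 3}: nearly optimal infusions.

Let $\iota_n$ be infusions within the budget with $\liminf W_n(\iota_n)\ge W^*$. Their default points $\tau_n$ are tight. Choose $L_n\to\infty$ with $\eta_nL_n\to0$, and put
\[
\iota_n'=(\iota_n-L_n)^+,\qquad\tilde\iota_n=\iota_n-\iota_n'+C\iota_n' .
\]
Then $0\le\tilde\iota_n\le L_n+\Lambda K$, and
\[
\int\tilde\iota_n=\int\iota_n-(1-c)\int\iota_n',\qquad U(\iota_n)=U(\tilde\iota_n)+\iota_n' .
\]
The vector $\iota'_n$ vanishes outside a fraction $K/L_n$ of the firms, and $\mathcal N\le U(\iota_n)$. By \eqref{e:approx}, the pairs $(\tau_n,\tilde\iota_n)$ satisfy the hypotheses of Lemma~\ref{l:compact}. Hence $W_n(\iota_n)\to W^*$ and $\int\tilde\iota_n\to K$. The latter forces $\int\iota_n'\to0$, and so
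\begin{equation}\label{e:final}
\int_{\{\size_n\ge\delta_n\}}\iota_n\to K\qquad\text{whenever }\delta_n\to0 .
\end{equation}
By Step 2, this applies to any infusions with $W_n^*-W_n(\iota_n)\to0$. In particular, $W_n^*\to W^*$ along every regular sequence.

Finally, suppose that for some $\epsilon$ no single $\delta$ works for all regular sequences. For each integer $a\ge1$ we can then choose a counterexample with $\delta=1/a$, in a network that has size at least $a$, satisfies $\|C-\overline C\|_2\le1/a$, and has the column sums and entry bounds of Step 1. These networks form a regular sequence that violates \eqref{e:final}. This contradiction proves (ii).
\end{proof}

\end{document}
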